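# Isomorphic coupled-task scheduling with compatibility constraints and binary multiplicities is NEXP-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coupled-tasks on a single processor when each task must be repeated a number of times given in binary. Suppose that all tasks have two unit sub-tasks and the same idle time $L$, and that the compatibility graph is part of the input. We prove that deciding whether a schedule of a given length exists is NEXP-complete, and PSPACE-complete when $L$ is written in unary. With binary $L$ the problem is therefore outside NP, with no complexity assumption. We then remove all incompatibilities and allow a fixed, sufficiently large number of task shapes. In that case it is NEXP-hard to approximate the optimal length within $2-\varepsilon$, and EXPSPACE-complete to decide whether some periodic schedule keeps the processor always busy.

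## 1 Introduction

An acoustic sensor needs a processor twice for each measurement: once to emit a pulse, and once, after a fixed delay, to read the echo. Shapiro [17] modelled such measurements as coupled-tasks. Motivated by the sensors of a torpedo, Simonin, Darties, Giroudeau and König [18] considered a graph that tells which measurements may be in progress together. They asked how this graph affects the complexity of scheduling when the tasks are *isomorphic*, that is, when they all have the same durations.

A mission uses each sensor many times, so its natural description lists the sensors with their numbers of repetitions. The classical identical coupled-task problem is encoded in the same way [3, 12]. A schedule may then be exponentially longer than the input. One would still hope to describe an optimal schedule by a few patterns and their numbers of repetitions. We show that, in general, no short and efficiently checkable description exists.

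### 1.1 Notations

- A coupled-task has a *shape* $(a,L,b)$, with integers $a,b\ge1$ and $L\ge0$.
- Started at an integer time $t$, it runs its first sub-task during $[t,t+a)$ and its second during $[t+a+L,t+a+L+b)$. The interval between them is its *idle time*.
- Its *span* is $[t,t+a+L+b)$. Two tasks *overlap* if their spans intersect.
- There are $d$ *types*. Type $i$ has a shape $(a_i,L_i,b_i)$ and a multiplicity $\mu_i$.
- The *compatibility graph* $G_c$ has the types as vertices. A loop means that two tasks of that type may overlap. A *complete* graph has all edges and all loops.

All numbers are written in binary unless stated otherwise.

### 1.2 Main problem formulation

A schedule is *valid* if its sub-tasks are pairwise disjoint and any two overlapping tasks have adjacent types. Problem $\Pi^*$ asks, given an integer $C$, whether $\mu_i$ tasks of each type $i$ have a valid schedule inside $[0,C)$. Our main problem is its isomorphic case:

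$$\Pi_1^*=1\mid \text{coupled-task},\ (a_i=a,\ L_i=L,\ b_i=b),\ G_c,\ \mu_i\mid C_{max}.$$

When every $\mu_i$ equals $1$, this is the problem $\Pi_1$ of [18].

### 1.3 Related work

Table 1 gives the closest results. See [12] for a survey, and [6] for special compatibility graphs.

| Shapes | Graph | Encoding of the tasks | Complexity | Ref. |
|---|---|---|---|---|
| isomorphic, $a=b$ | complete | list | polynomial | [16] |
| one fixed shape | complete | multiplicity | polynomial | [3] |
| isomorphic, cyclic version | complete | shape only | polynomial | [13] |
| isomorphic, $L<a+b$ | arbitrary | list | polynomial | [18] |
| isomorphic, $L=a+b$ | arbitrary | list | NP-complete | [18] |
| arbitrary | complete | list | ratio $2-\varepsilon$ is NP-hard | [1] |

*Table 1. Known results for coupled-tasks on one processor.*

We know of no earlier lower bound beyond NP-hardness for coupled-tasks. Brauner et al. [4] discuss the difficulty of placing high-multiplicity scheduling problems in NP. On the positive side, Goemans and Rothvoss [10] solve bin packing and several scheduling problems in polynomial time when the number of types is fixed. Hardness beyond NP is known for other compactly described problems, including periodically specified problems [15], tilings [7, 11] and pinwheel scheduling [8].

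### 1.4 Contribution and organization of this paper

In Section 2 we prove that $\Pi_1^*$ with $a=b=1$ is NEXP-complete, and PSPACE-complete for unary $L$. The graph is part of the input. Since all tasks have the same shape, their durations cannot encode anything. Instead we use the graph to build a clocked automaton, and the idle slots of the processor serve as its memory.

In Section 3 the graph is complete and the number of types is a large constant. We prove that ratio $2-\varepsilon$ is NEXP-hard. Thus coupled-tasks admit no analogue of the Goemans–Rothvoss theorem, even approximately. We also derive a consequence for tasks listed one by one.

In Section 4 we prove that the cyclic problem, polynomial for one type [13], is EXPSPACE-complete for a large constant number of types.

## 2 Computational complexity

We begin with the upper bounds, using a state graph in the spirit of Ahr et al. [2]. The *state* of a schedule at an integer time lists the types and ages of the tasks that have started and not ended. At most one task starts per time unit. So there are at most $(d+1)^{\ell}$ states, where $\ell$ is the largest span length. An arc represents one time unit that respects all the constraints. Valid schedules inside $[0,C)$ correspond to walks of length $C$ from the empty state to itself.

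**Lemma 1.** *$\Pi^*$ is in NEXP. It is in PSPACE when the shapes are written in unary, and in NP when their durations are bounded by a constant.*

*Proof.* For NEXP, guess all the starting times. For PSPACE, guess the walk arc by arc, keep binary counters, and apply Savitch's theorem. For NP, the state graph has polynomial size. Guess how often each arc is used, then check the counts and Euler's conditions. ∎

### 2.1 From a tiling problem to a word problem

A *tile system* $\mathcal T$ consists of a finite set $T$, relations $H,V\subseteq T^2$, and four distinct tiles $\kappa,\iota,\kappa',\iota'$. A *tiling* of width $m\ge4$ and height $h\ge4$ is an array of tiles such that:

- horizontally consecutive tiles form a pair of $H$, and vertically consecutive tiles a pair of $V$;
- the first column is $\kappa\,\iota^{h-2}\kappa$ and the last is $\kappa'(\iota')^{h-2}\kappa'$.

The next lemma puts standard facts into this form.

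**Lemma 2.**

1. *For some fixed $\mathcal T$, deciding whether an $m\times h$ tiling exists is NEXP-hard.*
2. *With $\mathcal T$ in the input, $m$ in unary and $h$ in binary, this question is PSPACE-hard.*
3. *Some fixed $\mathcal T$ has an $m\times4$ tiling for every $m\ge4$, while deciding whether it has a tiling of width $m$ and height at least $5$ is EXPSPACE-hard.*

*Proof.* Gottesman and Irani [11, Theorem 2.2] give fixed $T,H,V$ and a tile $t_1$ for which the following problem is NEXP-complete: can the square of a given binary side be tiled with $t_1$ in its four corners? We convert this corner condition into ours by adding a column on each side. Take $\kappa,\iota,\kappa',\iota'$ as new tiles, with the vertical pairs that occur in the two prescribed columns. Add the horizontal pairs $(\kappa,t_1)$ and $(t_1,\kappa')$, and $(\iota,t)$ and $(t,\iota')$ for each old tile $t$. A new tile has no possible neighbour on one of its sides, so it occurs in no other column. This proves Point 1.

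For the other points we use the usual tableau construction ([7] and [11, Section 3]). Let $M$ be a one-tape Turing machine whose head detects the ends of its tape. The corner tiles force a border, and the interior rows list successive configurations, the accepting one being repeated. After the above conversion, we obtain in polynomial time a tile system that has an $m\times h$ tiling if and only if $M$, started on $m-4$ blank cells, accepts within $h-3$ steps.

For Point 2, let $M$ write a given input and run a polynomial-space algorithm on it. Take $h-3$ at least the number of configurations.

For Point 3, padding gives an EXPSPACE-complete language decidable in space $2^{|x|}$. Let $m-4$ have binary expansion $1x$. One fixed machine counts its cells, recovers $x$ and decides it. Finally add tiles $z_1,\dots,z_4$ with the vertical pairs $(z_i,z_{i+1})$. Add the horizontal pairs needed for the $m\times4$ tiling whose $i$th row is filled with $z_i$ between the side columns. These tiles cannot occur in a taller tiling. ∎

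A scheduling instance fixes how often each type is used, whereas we do not know how often each tile is used. We therefore write tilings as words and add a part that absorbs the unused tiles.

Let $w=m+1$ and $\Sigma=T\cup\{\square,\lambda_0,\dots,\lambda_6\}$. We call $\square$ the *blank* and the $\lambda_j$ the *separators*. Let $H'$ consist of $H$ and of the pairs of consecutive letters in

$$\square\lambda_0\square,\quad \square\lambda_1\kappa,\quad \kappa'\lambda_2\iota,\quad \iota'\lambda_3\iota,\quad \iota'\lambda_4\kappa,\quad \kappa'\lambda_5\square,\quad \square\lambda_6\square,\quad \square\square\, t\,\lambda_6\ \ (t\in T).$$

Let $V'$ consist of $V$, of the pairs in $(T\cup\{\square\})^2$ that contain a blank, and of the pairs $(\lambda_j,\lambda_{j+1\bmod 7})$, $(\lambda_3,\lambda_3)$ and $(\lambda_6,\lambda_6)$. Note that $\Sigma,H',V'$ depend only on $\mathcal T$.

A word $x_0x_1\cdots$ is *valid* if $(x_i,x_{i+1})\in H'$ and $(x_i,x_{i+w})\in V'$ whenever both letters exist. For a *cyclic* word, indices are taken modulo the length. Put $\delta_1=0$, $\delta_2=1$ and $\delta_3=w$. The pairs *allowed* at these three distances are the pairs $(s,s)$, those of $H'$ and those of $V'$, respectively.

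**Lemma 3.** *From $\mathcal T,m,h$ one can compute in polynomial time integers $n_s\ge0$ with sum $n>w$ and $n_{\lambda_0}=1$, and integers $n^j_{st}$ for the pairs $(s,t)$ allowed at distance $\delta_j$, such that the following hold for every integer $\nu\ge1$.*

1. *Suppose there are $\nu$ tilings of width $m$ and average height $h$. Then some valid cyclic word of length $\nu n$ has $\nu n_s$ occurrences of each letter $s$, and $\nu n^j_{st}$ indices $i$ with $(x_i,x_{i+\delta_j})=(s,t)$. It begins with $\lambda_0\square^m$ and ends with $\lambda_6\square^m$.*
2. *Suppose a valid word begins with $\lambda_0$ and has $\nu n_s$ occurrences of each letter $s$. Then there is a tiling of width $m$ and height between $h$ and $\nu h$.*

*Proof.* Put $K=mh$, $K'=K(1+2|H|+2|V|)$, $\rho=h+2+3K'|T|$ and $n=\rho w$. Set $n_t=K'$ for $t\in T$, $n_{\lambda_3}=h-3$, $n_{\lambda_6}=3K'|T|$, and $n_{\lambda_j}=1$ for the other separators. The remaining letters are blanks. We read words in rows of length $w$.

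*Point 1.* For each tiling, of height $h'$ say, write in order:

- the row $\lambda_0\square^m$;
- the rows of the tiling, prefixed by $\lambda_1$, $\lambda_2$, then $h'-3$ times $\lambda_3$, then $\lambda_4$;
- the row $\lambda_5\square^m$;
- $K'|T|$ groups of three rows $\lambda_6\square^m$.

A group can receive one *item*: a single tile, a horizontal domino from $H$, or a vertical domino from $V$. The item replaces blanks at the right end of the first row of the group, or of its first two rows. The word stays valid.

Add dominoes until each pair of $H$ occurs exactly $\nu K$ times horizontally and each pair of $V$ exactly $\nu K$ times vertically. Each tile now occurs at most $\nu K'$ times. Add single tiles until each occurs exactly $\nu K'$ times. At most $\nu K'|T|$ items are used, so there are enough groups.

The letter counts are now as announced. The construction also fixes the counts of pairs of two tiles, of vertical pairs of separators, of horizontal pairs containing one of $\lambda_0,\dots,\lambda_5$, and of $(\lambda_6,\square)$. Every letter has one predecessor and one successor in each direction, so the other counts follow by subtraction:

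- horizontally, first $(\square,t)$ and $(t,\lambda_6)$, then $(\square,\lambda_6)$, then $(\square,\square)$;
- vertically, first $(\square,t)$ and $(t,\square)$, then $(\square,\square)$.

Each count is $\nu$ times an integer that depends only on $\mathcal T,m,h$. These integers define the $n^j_{st}$.

*Point 2.* By $V'$, all $\nu\rho$ rows begin with a separator. The word has exactly $\nu\rho$ separators, so there is none elsewhere. By $V'$ and the counts, the first column consists of $\nu$ runs $\lambda_0\lambda_1\lambda_2\lambda_3\cdots\lambda_3\lambda_4\lambda_5$ together with copies of $\lambda_6$. A blank can only follow $\square,\lambda_0,\lambda_5$ or $\lambda_6$. Hence rows beginning with $\lambda_1,\dots,\lambda_4$ contain no blank. By $H'$ and $V'$, each run gives a tiling. The average height of these tilings is $h$. ∎

We may assume that

$$n^j_{st}\ge0,\qquad \sum_t n^j_{st}=n_s,\qquad \sum_s n^j_{st}=n_t,\qquad n^3_{\square\square}\ge m. \tag{1}$$

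Otherwise Point 1 shows that the tilings sought do not exist, and our reductions output a fixed negative instance.

### 2.2 From a word problem to a scheduling problem

We use Lemma 3 with $\nu=1$ and number the letters $0,\dots,q-1$. Put

$$N=4qn+1,\qquad W=4qw+5,\qquad Q=8q,\qquad r=\lceil\log_2N\rceil,\qquad c=2r+2,$$

$$\ell=2c+W,\qquad C=N\ell+2c-2.$$

Every task has shape $(1,\ell-2,1)$. A task started at $t$ uses the slots $t$ and $t+\ell-1$. Two tasks overlap exactly when their starting times differ by less than $\ell$.

There are two kinds of types. The *wall types* will spell a word and check $H'$. The *pipe types* will fill the remaining slots and check $V'$.

**Wall types.** They are grouped into *dials* $0,\dots,r$. Dial $0$ has modulus $M_0=Q$. Dial $i\ge1$ has modulus $M_i=Qp_i$, where $p_i$ is the $i$th prime. Each type of dial $i$ has a *residue* $\phi$ modulo $M_i$.

- Dial $0$ contains the *data types* $\langle s,\phi\rangle$, for $s\in\Sigma$ and $0\le\phi<Q$, of multiplicity $n_s$. It also contains the data types $\langle\dashv,0\rangle$ and $\langle\dashv,1\rangle$, of multiplicity $1$, where $\dashv$ is an end marker.
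- Dial $i\ge1$ contains the *clock types* $[i,\phi]$, for $0\le\phi<M_i$. The multiplicity of $[i,\phi]$ is the number of integers in $[0,2N)$ congruent to $\phi$ modulo $M_i$.

A wall type is *even* or *odd* according to its residue. The types of one dial and one parity form a *family*. There are $c$ families, each of total multiplicity $N$.

A family contains no edge and no loop. Types of equal parity in different dials are compatible. Two types of opposite parity are compatible if and only if all of the following hold.

- **(C1)** Their residues differ by $\pm1$ modulo $Q$, and also modulo $M_i$ if both belong to dial $i$.
- **(C2)** Suppose they are $\langle s,\phi\rangle$ and $\langle t,\phi+1\bmod Q\rangle$. If $\phi\ne Q-1$, then $s=t$. If $\phi=Q-1$, then $(s,t)\in H'$ or $t$ is the end marker.
- **(C3)** If they are $\langle\lambda_0,0\rangle$ and $[i,\phi]$, then $\phi=1$. If they are $\langle\dashv,1\rangle$ and $[i,\phi]$, then $\phi\equiv2N-2\pmod{M_i}$.

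**Pipe types.** There are two *fillers* $F,F'$, with loops, and four *probes* $I_1,I_2,J_1,J_2$, without loops. Distinct pipe types are compatible, except that $F'$ is incompatible with the probes. Pipe types are compatible with all clock types and all odd data types. An even data type $\langle s,8u+2\theta\rangle$, where $0\le u<q$ and $0\le\theta<4$, is compatible with:

- $F'$ in all cases;
- $F$ if and only if $\theta\neq0$;
- $I_1$ and $I_2$ if and only if $\theta\in\{1,2\}$ and $u=s$;
- $J_1$ and $J_2$ if and only if $\theta\in\{2,3\}$ and $(u,s)\notin V'$.

Put $Z=N(W-1)/2$ and $f=\sum_s n_s\,|\{u:(u,s)\notin V'\}|$. The multiplicities are:

| Type | $I_1$, $I_2$ | $J_1$, $J_2$ | $F'$ | $F$ |
|---|---|---|---|---|
| Multiplicity | $n$ each | $f$ each | $Z/2$ | $Z/2-2n-2f$ |

The last one is a positive integer, since $Z/2=N(qw+1)$ and $f\le qn$. The primes used are polynomial in $\log N$, so the instance is built in polynomial time.

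### 2.3 Structure of the valid schedules

Consider a valid schedule inside $[0,C)$. Number the tasks of each family $0,\dots,N-1$ in order of time. The wall tasks numbered $k$ form *frame* $k$.

**Lemma 4.** *Each family has an offset $y$ such that its task in frame $k$ starts at $k\ell+y$ for every $k$. The offsets are $0,2,\dots,2c-2$.*

*Proof.* The tasks of a family have disjoint spans. So they start at times $k\ell+y_k$ with $0\le y_0\le\dots\le y_{N-1}\le2c-2$. Let $Y_k$ be the set of the $c$ distinct values $y_k$ over all families.

The second sub-tasks of frame $k$ use the slots $(k+1)\ell+y-1$, for $y\in Y_k$. Hence $Y_k-1$ and $Y_{k+1}$ are disjoint, and they partition the $2c$ integers $-1,\dots,2c-2$. In particular $\sum Y_k+\sum Y_{k+1}$ does not depend on $k$. Since $\sum Y_k$ is nondecreasing and $N\ge3$, it is constant. So no offset changes. Finally, the only set $Y$ for which $Y-1$ and $Y$ partition this interval is $\{0,2,\dots,2c-2\}$. ∎

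The graph cannot prevent a frame from simply repeating the previous one. The clock excludes this by a Chinese remainder argument: the end marker is reached in time only if every frame makes progress.

**Lemma 5.** *After reversing time if necessary, there is a word $x_0\cdots x_{n-1}$ over $\Sigma$ with these properties:*

- *it begins with $\lambda_0$, has $n_s$ occurrences of each $s$, and satisfies $(x_i,x_{i+1})\in H'$;*
- *for $0\le i<n$, $0\le u<q$ and $0\le\theta<4$, the even data task of frame $4(qi+u)+\theta$ has type $\langle x_i,8u+2\theta\rangle$;*
- *the even data task of frame $N-1$ has type $\langle\dashv,0\rangle$.*

*Proof.* Let $k_0$ and $k_1$ be the frames of the unique tasks of types $\langle\lambda_0,0\rangle$ and $\langle\dashv,1\rangle$. Since $a=b$, reversing time preserves validity, so we may assume $k_0\le k_1$.

By Lemma 4, the tasks of a frame are in progress together, and they are then replaced one at a time by those of the next frame. The *partner* of a task, at a given moment, is the task in progress in the other family of its dial. We give each wall task, from frame $k_0$ on, an integer *level* such that:

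(i) its level is congruent to its residue modulo the modulus of its dial;

(ii) two tasks of opposite parity in progress together have levels differing by exactly $1$.

In frame $k_0$, give level $0$ to the even data task and level $1$ to the odd clock tasks. This respects (i) by (C3). Then treat the other tasks of frame $k_0$, followed by the later tasks in order of starting time. By (C1), exactly one of the two integers adjacent to the level of the partner satisfies (i). We choose that one.

We check (ii). In frame $k_0$, even levels lie in $\{0,2\}$ and odd levels in $\{-1,1\}$. Later, each new level is within $2$ of the level it replaces. In both cases the differences in (ii) are at most $3$ in absolute value. They are $\pm1$ modulo $Q\ge8$ by (C1), so they equal $\pm1$.

Let $\eta$ be the level of $\langle\dashv,1\rangle$. The level in a family changes by at most $2$ per frame, so

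$$|\eta|\le1+2(k_1-k_0)\le2N-1. \tag{2}$$

We have $\eta\equiv1$ and $2N-2\equiv0$ modulo $Q$. By (ii) and (C3), every even clock task of frame $k_1$ therefore has level $\eta-1$, and $\eta\equiv2N-1$ modulo every $M_i$. The least common multiple $Qp_1\cdots p_r$ exceeds $4N$. Hence $\eta=2N-1$.

Equality holds throughout (2). So $k_0=0$, $k_1=N-1$, and the odd data task of frame $k$ has level $2k+1$. The even data task of frame $k$ has level at most $2k$, and thus exactly $2k$ by (ii).

Levels $2k$ and $2k+3$ cannot be in progress together. So the even data family has a smaller offset than the odd one, and any two data tasks with consecutive levels overlap. By (C2), the data tasks of levels $Qi,\dots,Qi+Q-1$ carry one letter $x_i$, for $0\le i<n$. It is not the end marker, which has only two residues. The remaining claims follow from (C2) and the multiplicities. ∎

We now describe the slots left free by the walls. For $0\le k<N$ and $0\le j<W$, the *cell* $(k,j)$ is the slot $k\ell+2c-1+j$. We say that it lies in frame $k$ and *column* $j$.

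The only other free slots are $1,3,\dots,2c-3$ and $N\ell,N\ell+2,\dots,N\ell+2c-4$. No task can use one of them, because its other sub-task would meet a wall or leave $[0,C)$. For the same reason no task starts in column $0$. Thus:

- a pipe task uses two cells $(k,j)$ and $(k+1,j-1)$, with $k\le N-2$ and $j\ge1$;
- among the wall tasks, it overlaps exactly those of frames $k$ and $k+1$;
- two pipe tasks starting in the same frame overlap, and two starting at least two frames apart do not;
- pipe tasks starting at $(k,j)$ and $(k+1,j')$ overlap if and only if $j'<j$.

The cells with $k+j=\tau$, ordered by time, form *track* $\tau$. A pipe task uses two consecutive cells of a track. The successive tracks have lengths $1,\dots,W-1$, then $W$ repeated $N-W+1$ times, then $W-1,\dots,1$. The total number of tasks they can hold is

$$(N-W+1)\frac{W-1}2+2\sum_{j=1}^{W-1}\Big\lfloor\frac j2\Big\rfloor=\frac{N(W-1)}2=Z. \tag{3}$$

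There are exactly $Z$ pipe tasks. Consequently **no track has two idle cells**.

This is the memory of the construction. The probes $I_1,I_2$ write on a track by making its first cell idle. Much later, the probes $J_1,J_2$ test the track by making its last cell idle.

### 2.4 The case of unit sub-tasks

**Theorem 1.** *Problem $\Pi_1^*$ with $a=b=1$ is NEXP-complete. If $L$ is written in unary, it is PSPACE-complete. Both statements hold even if only two vertices of $G_c$ have a loop.*

*Proof.* Membership follows from Lemma 1. The idle time $L=2c+W-2$ of our instance is polynomial in $|T|$, $m$ and $\log h$. By Points 1 and 2 of Lemma 2, it is enough to prove that the instance has a valid schedule inside $[0,C)$ if and only if an $m\times h$ tiling exists.

**Assume that a valid schedule exists.** Let $x$ be the word of Lemma 5. A pipe task starting in frame $k=4(qi+u)+\theta$ must be compatible with the even data tasks of frames $k$ and $k+1$. This permits exactly the following:

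$$\begin{array}{ll}
F' & \text{in every frame},\\
F & \text{when } \theta\in\{1,2\},\\
I_1,I_2 & \text{when } \theta=1 \text{ and } u=x_i,\\
J_1,J_2 & \text{when } \theta=2 \text{ and } (u,x_i)\notin V'.
\end{array} \tag{4}$$

A probe type has no loop, so it starts at most once per frame. Its multiplicity equals the number of frames that (4) permits. Hence it starts in every one of them.

Suppose that $(x_i,x_{i+w})\notin V'$ for some $i$. Put $k=4(qi+x_i)$ and $k'=k+4qw=k+W-5$.

Both $I_1$ and $I_2$ start in frame $k+1$, so one of them starts in a column at most $W-2$. A task starting at $(k,W-1)$ would overlap this probe. By (4) it would have type $F'$, which is forbidden. As $(k,W-1)$ is the first cell of its track, it is idle.

Both $J_1$ and $J_2$ start in frame $k'+2$, so one of them starts in a column at least $2$. A task starting at $(k'+3,1)$ would overlap this probe and would again have type $F'$. Hence the cell $(k'+4,0)=(k+W-1,0)$ is idle.

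These two idle cells both lie on track $k+W-1$, contradicting (3). So $x$ is valid, and Lemma 3 gives an $m\times h$ tiling.

**Conversely, assume that a tiling exists.** Let $x$ be the word given by Lemma 3. Give the even families the offsets $0,2,\dots,c-2$ and the odd families the remaining offsets. In frame $k$, give level $2k$ to the even tasks and level $2k+1$ to the odd ones. The residue of a task is its level reduced by the modulus of its dial. A data task of level $e$ carries the letter $x_{\lfloor e/Q\rfloor}$, where $x_n$ denotes the end marker.

The wall multiplicities are respected. Overlapping tasks of opposite parity have consecutive levels, so (C1)–(C3) hold.

Fill each track of even length completely. In a track $\tau$ of odd length, leave one end cell idle as in Table 2, and fill the rest. This places $Z$ tasks. Since $N\equiv W\equiv1\pmod4$, every track with $\tau\equiv0\pmod 4$ has odd length.

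| $\tau \bmod 4$ | Idle cell |
|---|---|
| 0 | the first, if it is $(4(qi+x_i),W-1)$ for some $i<n$; otherwise the last |
| 1 | the last |
| 2 | the first if $\tau<W$; otherwise the last |
| 3 | the first |

*Table 2. Filling the tracks of odd length.*

We now assign types to these tasks.

- Let $k=4(qi+x_i)$. The first cell $(k,W-1)$ of track $k+W-1$ is idle, so a task starts at $(k+1,W-2)$. On track $k+W$, a task starts at $(k+1,W-1)$. Give these two tasks the types $I_1,I_2$. They overlap no pipe task starting in frame $k$.
- Let $k=4(qi+u)$ with $(u,x_i)\notin V'$. Track $k+4$ has its first cell idle only if $i\ge w$ and $x_{i-w}=u$, which the validity of $x$ excludes. So its last cell is idle, and a task uses $(k+2,2)$ and $(k+3,1)$. On track $k+3$, a task starts at $(k+2,1)$. Give these two tasks the types $J_1,J_2$. They overlap no pipe task starting in frame $k+3$.
- Give every other pipe task type $F'$ if it starts in a frame congruent to $0$ or $3$ modulo $4$, and type $F$ otherwise.

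Condition (4) holds and no probe overlaps a task of type $F'$. Two probes of the same type start at least four frames apart. So the schedule is valid.

It remains to check that exactly $Z/2$ tasks have type $F'$. Along a track, tasks start in every second frame, so they alternate between $F'$ and the other types. Only tracks of length $2$ or $3$ modulo $4$ hold an odd number of tasks, and these two kinds are equally numerous. On a track of the first kind, the first task starts in frame $0$ or in a frame congruent to $3$, and has type $F'$. On a track of the second kind, it starts in frame $1$ or in a frame congruent to $2$, and has another type. The surpluses cancel, so all multiplicities are respected. ∎

The nondeterministic time hierarchy [5] gives $\mathrm{NP}\ne\mathrm{NEXP}$. Thus $\Pi_1^*$ is not in NP: no format of polynomial size, checkable in polynomial time, can describe an optimal schedule for every instance.

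### 2.5 The case $b<a$

The main case of [18] has $b<a$. Hardness persists under this condition when $a$, $b$ and $L$ are part of the input.

**Corollary 1.** *Problem $\Pi_1^*$ restricted to instances with $b=a-1$ is NEXP-complete.*

*Proof.* Take an instance with shape $(1,L,1)$, and an integer $\Gamma$ larger than its number of tasks. Replace the shape by $(\Gamma,\Gamma L+1,\Gamma-1)$ and $C$ by $\Gamma C$. This scales each task by $\Gamma$ and deletes the first unit of its second sub-task. So a valid schedule scales to a valid schedule.

Conversely, let $(t_j)$ be a valid schedule of the new instance. Choose $0\le\theta<\Gamma$ such that $\Gamma$ divides none of the numbers $t_j+\theta+1$. Put $t'_j=\lfloor(t_j+\theta)/\Gamma\rfloor$. Each precedence between two sub-tasks, or between two spans, reads $t_j-t_i\ge\Gamma e$ or $t_j-t_i\ge\Gamma e-1$ for some integer $e$. Either inequality implies $t'_j-t'_i\ge e$, which is the same precedence for unit sub-tasks. Also $0\le t'_j\le C-L-2$. Hence $(t'_j)$ is a valid schedule of the original instance. ∎

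## 3 Non-approximability with a fixed number of types

In this section and the next, $G_c$ is complete and the shapes may differ. We encode letters in durations, with the digit technique of the classical partition reductions [9].

Fix a tile system and put $q=|\Sigma|$. Each letter $s$ gives two *colours*, written $s$ and $\bar s$. Number the colours $1,\dots,2q$. Put $\beta=2q+1$, $g=321\beta^3$ and $P=5g$. For a colour $y$, define

$$\alpha_1(y)=101\beta^3+y,\qquad \alpha_2(y)=104\beta^3+\beta y,\qquad \alpha_3(y)=116\beta^3-(\beta+1)y.$$

**Lemma 6.** *A multiset of these numbers has sum $g$ if and only if it is $\{\alpha_1(y),\alpha_2(y),\alpha_3(y)\}$ for some colour $y$.*

*Proof.* These triples have sum $g$. Conversely, every number lies between $101\beta^3$ and $116\beta^3$, so a multiset of sum $g$ has three elements. Their lower-order terms total less than $3\beta^2\le\beta^3$ in absolute value. So the leading coefficients sum to $321$, which forces $101,104,116$. The corresponding colours satisfy $(y_1-y_3)+\beta(y_2-y_3)=0$ and $|y_1-y_3|<\beta$. Hence they are equal. ∎

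A *bin* is a time interval of length $g$. By Lemma 6, a bin filled exactly by sub-tasks of these lengths has a well-defined colour.

Put $o_j(y)=\sum_{i<j}\alpha_i(y)$. The *link* $(j,s,t,\Delta)$ is the coupled-task with sub-tasks of lengths $\alpha_j(s)$ and $\alpha_j(\bar t)$, whose starting times differ by $\Delta+o_j(\bar t)-o_j(s)$. It fits into two bins at distance $\Delta$, at offsets $o_j(s)$ and $o_j(\bar t)$. Conversely,

$$\text{if its sub-tasks lie in bins at distance }\Delta',\text{ then }|\Delta'-\Delta|<2g<P. \tag{5}$$

To create a gap, we force all other tasks to contain one long block in their idle time. This follows the idea of the NP-hardness gap of Ageev and Kononov [1], where the number of shapes is unbounded.

**Theorem 2.** *There is a constant $d_0$ such that $\Pi^*$, with a complete graph and at most $d_0$ types, is NEXP-complete. For every fixed $0<\varepsilon<1$, it is NEXP-hard on these instances to distinguish $C^{opt}_{max}\le C$ from $C^{opt}_{max}>(2-\varepsilon)C$.*

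In particular, no polynomial-time algorithm always returns a number between $C^{opt}_{max}$ and $(2-\varepsilon)C^{opt}_{max}$.

*Proof.* Take the tile system of Point 1 of Lemma 2, and apply Lemma 3 with $\nu=1$. Put

$$E=(n+1)P,\qquad \Lambda=\lceil24/\varepsilon\rceil E,\qquad \Delta_0=\Lambda+2E-g,\qquad C=\Lambda+12E-2g.$$

Then $(2-\varepsilon)C<2\Lambda$. We use four auxiliary types.

| Type | Shape | Multiplicity |
|---|---|---|
| $B$ | $(\Lambda-1,\ 0,\ 1)$ | $1$ |
| $O$ | $(4E,\ \Lambda+4E-2g,\ 4E)$ | $1$ |
| $S$ | $(P,\ \Lambda+3E-g-P,\ P-g)$ | $n+1$ |
| $S'$ | $(P-g,\ \Lambda+E-P,\ P)$ | $n+1$ |

For each allowed pair we add $n^j_{st}$ links $(j,s,t,\Delta)$. They have $\Delta=\Delta_0+\delta_jP$, except those that wrap around the end of the word, which have $\Delta=\Delta_0+(\delta_j-n)P$. The wrapping links are one with $(j,s,t)=(2,\square,\lambda_0)$, one with $(3,\lambda_6,\lambda_0)$, and $m$ with $(3,\square,\square)$.

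There are at most $d_0=7+3q^2$ types. By (1), the sub-tasks of the links have total length $2ng$.

**Assume that a valid schedule has length less than $2\Lambda$.** Every span has length at least $\Lambda$, so every other task overlaps $B$. Since $B$ has no idle time, it lies within the idle time of each of them. The tasks $S$, $S'$ and the links have spans of length at most $\Lambda+4E$. They cannot also contain a sub-task of $O$. So they lie within the idle time of $O$, which we take to be $[0,\Lambda+4E-2g)$.

A task $S$ must then start in $[0,nP]$. The $n+1$ such tasks therefore start at $0,P,\dots,nP$, and their first sub-tasks fill $[0,E)$.

Let $B$ occupy $[\xi,\xi+\Lambda)$. The second sub-task of a task $S'$ starts in $[\xi+\Lambda,\xi+\Lambda+nP]$. So these $n+1$ sub-tasks fill $[\xi+\Lambda,\xi+\Lambda+E)$. The first task $S'$ starts at $\xi-E+g$, which must be at least $E$. The busy interval $[\xi,\xi+\Lambda+E)$ lies in the idle time of the first task $S$, which ends at $\Lambda+3E-g$. These two inequalities give $\xi=2E-g$.

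All auxiliary tasks are now placed. The time left free within the span of $O$ consists of the $n$ *left bins*

$$[E+(i+1)P-g,\ E+(i+1)P),\qquad 0\le i<n,$$

and of their translates by $\Delta_0$, the *right bins*. The links fill all of them exactly. First sub-tasks lie on the left and second sub-tasks on the right.

Let $x_i$ be the colour of left bin $i$. By (5), its link with index $j$ ends in right bin $i+\delta_j\bmod n$. Taking $j=1$ shows that right bin $i$ has colour $\bar x_i$, and that each letter $s$ occurs $n_s$ times. Taking $j=2,3$ shows that $x$ is a valid cyclic word. Rotate it to begin with $\lambda_0$. Lemma 3 then gives an $m\times h$ tiling.

**Conversely, assume that a tiling exists.** Place the auxiliary tasks as above, and take the word $x$ of Lemma 3. For all $i$ and $j$, join left bin $i$ to right bin $i+\delta_j\bmod n$ by a link with letters $(x_i,x_{i+\delta_j})$, at the offsets $o_j$. Every bin is filled exactly. The prescribed first and last rows of $x$ account for the wrapping links. The schedule has length $C$. ∎

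Theorem 2 also has a consequence when the tasks are listed one by one.

**Corollary 2.** *Assume $\mathrm{EXP}\neq\mathrm{NEXP}$. Consider $\Pi^*$ with a complete graph, at most $d_0$ types, and all numbers in unary. This problem is in NP, but it is neither polynomial nor NP-complete. It has no polynomial-time $(2-\varepsilon)$-approximation for any fixed $0<\varepsilon<1$.*

*Proof.* A schedule is a certificate of polynomial size. Writing the instances of Theorem 2 in unary takes exponential time. So a polynomial algorithm, exact or with ratio $2-\varepsilon$, would give $\mathrm{NEXP}\subseteq\mathrm{EXP}$.

An instance consists of at most $4d_0+1$ unary numbers, so there are only polynomially many instances of each size. By Mahaney's theorem [14], such a language is NP-complete only if $\mathrm P=\mathrm{NP}$. That would imply $\mathrm{EXP}=\mathrm{NEXP}$. ∎

## 4 Cyclic schedules

In a long mission, the multiplicities may prescribe only the proportions of the types. A *full cycle* is a periodic valid schedule on the whole line which, for some integer $\nu\ge1$, starts $\nu\mu_i$ tasks of each type $i$ per period and has period $\nu\sum_i\mu_i(a_i+b_i)$. In such a schedule the processor is never idle.

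**Theorem 3.** *For a complete graph, deciding whether a full cycle exists is EXPSPACE-complete. This remains true when the number of types is bounded by a sufficiently large constant.*

*Proof.* **Membership.** Keep only the busy arcs of the state graph of Section 2. Its number $\Theta$ of states is at most doubly exponential. Let $v(\omega)$ be the vector counting the tasks of each type started along a walk $\omega$. We seek a closed walk with $v(\omega)=\nu\mu$ for some integer $\nu\ge1$.

Suppose that $\omega$ is such a walk. Using only its arcs, take a nonempty closed walk $\omega_0$ of length at most $\Theta^2$ that visits all its states. The multiset of arcs $\Theta^2\omega-\omega_0$ decomposes into simple cycles $\gamma$. Hence the $d$ equations

$$\nu'\mu-\sum_\gamma z_\gamma\, v(\gamma)=v(\omega_0)$$

have a nonnegative solution $(\nu',z)$.

Take a basic feasible solution, which has at most $d$ nonzero entries. By Cramer's rule, multiplying it by some positive integer $D$ makes it integral, with $D$ and all entries at most $d!\,(\Theta^2+\max_i\mu_i)^d$. Then $D$ copies of $\omega_0$ and $Dz_\gamma$ copies of each $\gamma$ form a connected Eulerian multigraph. Its vector is $D\nu'\mu$, and $\nu'>0$ because $v(\omega_0)\neq0$.

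So a suitable walk of at most doubly exponential length exists. It can be guessed in exponential space, and Savitch's theorem applies.

**Hardness.** Take the tile system of Point 3 of Lemma 2, and apply Lemma 3 with $h=5$. Use a *divider* type of shape $(2g,g,2g)$ and multiplicity $2n$. Add the links $(j,s,t,(2\delta_j+1)P)$ with multiplicities $n^j_{st}$. The total processing time is $8ng+2ng=2nP$.

Assume that a full cycle exists, with period $2\nu nP$. No sub-task of a divider fits in the idle time of another. So the $2\nu n$ dividers of a period have disjoint spans of length $P$, and they follow each other without a gap. Their idle times are bins spaced $P$ apart, and the links fill all of them.

By (5) with $j=1$, a bin of colour $s$ is followed by one of colour $\bar s$, and a bin of colour $\bar s$ is preceded by one of colour $s$. Thus the colours read $x_0,\bar x_0,x_1,\bar x_1,\dots$, and each letter $s$ occurs $\nu n_s$ times in $x$. The links with $j=2,3$ show that $x$ is a valid cyclic word. After a rotation, Lemma 3 gives a tiling of height between $5$ and $5\nu$.

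Conversely, take a tiling of height $h'\ge5$ together with $h'-5$ tilings of height $4$. These $\nu=h'-4$ tilings have average height $5$. Let $x$ be the cyclic word of Lemma 3. Place the dividers end to end. For all $i$ and $j$, join bin $2i$ to bin $2(i+\delta_j)+1$ by the link with letters $(x_i,x_{i+\delta_j})$, at the offsets $o_j$. This is a full cycle. ∎

**Remark.** Apply the same construction to a machine that runs through all binary words on its $m-4$ cells before accepting. The instances have a fixed number of types and size $O(\log m)$. They have full cycles, and each of these satisfies $5\nu\ge2^{m-4}$. So the shortest optimal period can be doubly exponential in the size of the input.

## 5 Conclusion

With binary multiplicities, a compatibility graph makes isomorphic coupled-tasks provably intractable, even with unit sub-tasks. The problem is in NP for fixed $L$, PSPACE-complete for unary $L$, and NEXP-complete for binary $L$. Without incompatibilities, a large fixed number of shapes already makes ratio $2-\varepsilon$ NEXP-hard and the cyclic problem EXPSPACE-complete.

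Our proofs leave three questions open. The clock of Theorem 1 needs a number of types that grows with the input, so the complexity of $\Pi_1^*$ for a fixed graph is not determined. The tracks rely on equal or nearly equal sub-tasks, so fixed values $a\ne b$ are not covered. Finally, we have not tried to reduce the constants of Theorems 2 and 3, and we do not know whether two or three shapes suffice.
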